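\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\SG}{\mathbb{SG}}
\newcommand{\BG}{\mathbb{BG}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{On the Largest Ansatz Spaces of Symmetric Linearizations for Matrix Polynomials with Simple Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
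We determine how large a vector space of symmetric linearizations can be. Let $P(\lambda)$ be a regular $n\times n$ matrix polynomial of degree $k$ with $N=kn\ge2$ distinct eigenvalues. If almost every element of a vector space of real or complex symmetric pencils is a strong linearization for $P(\lambda)$, then its dimension is at most $N+(N-2)\lfloor (N-1)/2\rfloor$. Over $\C$, and over $\R$ if $P(\lambda)$ has a real eigenvalue, the bound is attained and we classify the extremal spaces. For odd $N$ there is only one up to congruence, the block-symmetric block Kronecker ansatz space of $\det P(\lambda)$.

Over $\R$ the possible dimension also depends on the sign characteristic. A space that contains a definite pencil has dimension at most $N$, and this is sharp. More generally, let $\lambda X+Y$ be a symmetric strong linearization with a real eigenvalue, and let $w$ be the least number of negative eigenvalues of a nonsingular real combination of $X$ and $Y$. The largest space containing this pencil has dimension at least $N+w(N-2)$ and less than twice that number.
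\end{abstract}

\section{Introduction}

The eigenvalues of a matrix polynomial
$$P(\lambda)=\sum_{i=0}^kP_i\lambda^i,\qquad P_i\in\F^{n\times n},\quad \F\in\{\R,\C\},$$
are usually computed from a linearization. Since the work of Mackey, Mackey, Mehl and Mehrmann \cite{MMMM}, linearizations have been organized in ``ansatz spaces'', that is, in vector spaces of pencils almost all of which are strong linearizations. The free parameters can then be spent on structure, definiteness or conditioning.

Much effort has gone into enlarging those spaces that respect symmetry. The double ansatz space $\mathbb{DL}(P)$ of \cite{MMMM,HMMT} has dimension $k$. For invertible $P_k$, Nakatsukasa, Noferini and Townsend \cite{NNT} extend it by means of B\'ezoutians. Bueno, Dopico, Furtado and Rychnovsky \cite{BDFR} obtain large spaces of block-symmetric pencils from Fiedler-like constructions. Starting from block Kronecker pencils \cite{DLPV,FPS}, Fa{\ss}bender and Saltenberger \cite{FS} define the block Kronecker ansatz spaces $\mathbb{G}_{\eta+1}(P)$, found independently in \cite{BDPSZ}, and their block-symmetric subspaces $\BG_{\eta+1}(P)$. They show that
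\begin{equation}\label{dimBG}
\dim\BG_{\eta+1}(P)=k\eta n^2+1,\qquad 0\le\eta\le (k-1)/2 .
\end{equation}

Each of these results starts from a particular ansatz. They leave open whether another idea might give a much larger space, and whether the zero block of a block Kronecker pencil is really needed for the step from linear to quadratic dimension. The second question matters because a zero diagonal block rules out definiteness, which $\mathbb{DL}(P)$ is able to preserve \cite{HMT}.

We answer both questions for polynomials with simple eigenvalues, assuming nothing about the way a space is constructed. Put $N=kn$. Theorem \ref{thm_max} shows that a space of symmetric linearizations has dimension at most
\begin{equation}\label{dN}
d_N=N+(N-2)\Big\lfloor\frac{N-1}{2}\Big\rfloor=
\begin{cases}\frac12N(N-1)+1,& N\text{ odd},\\[2pt] \frac12N(N-2)+2,& N\text{ even}.\end{cases}
\end{equation}
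Over $\C$, and over $\R$ when there is a real eigenvalue, it also lists all spaces of dimension $d_N$. For odd $N$, the dimension alone forces the block Kronecker structure: the space is congruent to $\BG_{(N+1)/2}(\det P)$. For even $N$, the largest block-symmetric space of \cite{FS} for $\det P$ misses the maximum by one. The extremal spaces then arise from factorizations of $\det P$ into two factors of odd grade.

Over $\R$, the room available around a given linearization depends on its sign characteristic. We prove that a space containing a definite pencil has dimension at most $N$ (Corollary \ref{cor_def}), although such a space need not be simultaneously diagonalizable. For every other sign characteristic with at least one real eigenvalue, Theorem \ref{thm_sign} determines the largest dimension within a factor of two. Its lower bound is exact at both ends of the range. We do not obtain the exact value in between.

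The closest upper bounds we know of concern the opposite spectral situation. Gerstenhaber's theorem \cite{Ger} and its symmetric versions, due to Meshulam and Radwan \cite{MR} and de Seguins Pazzis \cite{dSP}, treat spaces of nilpotent matrices. These correspond to pencils with a single eigenvalue and a fixed leading coefficient, and the extremal spaces are triangular. In our setting both coefficients vary and all eigenvalues are distinct. Our first estimate is an orthogonality argument in the spirit of \cite{MOR}. The exact bound requires identities of higher order, and the definite case rests on a comparison of Gaussian moments.

Section \ref{sec2} fixes the notation. Section \ref{sec3} constructs the spaces that give our lower bounds, and Section \ref{sec4} proves the bound (\ref{dN}) together with the classification. Real pencils and their sign characteristic are the subject of Section \ref{sec5}. Section \ref{sec6} states what remains open.

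\section{Basic Notation}\label{sec2}

We write $e_i$ for the $i$-th unit vector and $A\oplus B$ for $\diag(A,B)$. A pencil $\cL(\lambda)=\lambda X+Y$ is symmetric if $X=X^T$ and $Y=Y^T$, also over $\C$. A congruence is a map $\cL\mapsto G^T\cL G$ with a constant nonsingular $G$. The grade of a polynomial is a chosen upper bound for its degree. As in \cite{FS},
$$\Lambda_\kappa=[\,\lambda^\kappa\ \cdots\ \lambda\ \ 1\,]^T,\qquad
L_\kappa=\begin{bmatrix}-1&\lambda&&\\&\ddots&\ddots&\\&&-1&\lambda\end{bmatrix}\in\F[\lambda]^{\kappa\times(\kappa+1)},$$
where $L_0$ is the empty $0\times1$ matrix.

A subspace $Z$ is \emph{isotropic} for a symmetric matrix or pencil $S$ if $y^TSz=0$ for all $y,z\in Z$. For a nonsingular $s\times s$ matrix $S$ this implies $\dim Z\le s/2$. If equality holds, then $Z$ is its own $S$-orthogonal complement and $\det S$ is a square up to sign.

The following observation is standard in the theory of singular matrix spaces (see \cite{Fla}).

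\begin{lemma}\label{lem_schur}
Let $J$ be nonsingular and let $\left[\begin{smallmatrix}0&0\\0&J\end{smallmatrix}\right]+s\left[\begin{smallmatrix}\phi&u^T\\u&H\end{smallmatrix}\right]$ be singular for all $s\in\F$. Then $\phi=0$ and $u^TJ^{-1}u=0$.
\end{lemma}
\begin{proof}
The Schur complement $s\phi-s^2u^T(J+sH)^{-1}u$ vanishes for all small $s$.
\end{proof}

\subsection{Symmetric Ansatz Spaces}

Throughout, $P(\lambda)$ is an $n\times n$ matrix polynomial of degree $k$ over $\F$ with \emph{simple eigenvalues}. By this we mean that it is regular and has $N=kn\ge 2$ distinct eigenvalues in $\C\cup\{\infty\}$. We count $\infty$ as real, and we regard $f=\det P$ as a polynomial of grade $N$.

A pencil $\cL$ is a strong linearization for $P$ if $\cL$ is unimodularly equivalent to $I\oplus P$, and likewise $\lambda\cL(1/\lambda)$ to $I\oplus\lambda^kP(1/\lambda)$. Since the eigenvalues are simple, the Smith forms involved are determined by their determinants. Hence $\cL$ is a strong linearization if and only if it has size $N\times N$ and $\det\cL$ is a nonzero constant multiple of $f$.

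\begin{definition}[Symmetric Ansatz Space]
A symmetric ansatz space for $P$ is an $\F$-vector space $\V$ of symmetric $N\times N$ pencils in which almost every pencil is a strong linearization for $P$.
\end{definition}

By continuity, this is equivalent to
\begin{equation}\label{gamma}
\det\cL(\lambda)=\gamma(\cL)f(\lambda)\qquad\text{for all }\cL\in\V,
\end{equation}
where $\gamma$ is a nonzero polynomial function on $\V$. In particular, the complexification of a real symmetric ansatz space is a complex one. A subspace that is isotropic for a regular $\cL\in\V$ has dimension less than $N/2$, since dimension $N/2$ would make every eigenvalue multiple.

We call the map $(X,Y)\mapsto(X\cos\theta+Y\sin\theta,\,Y\cos\theta-X\sin\theta)$, $\theta\in\R$, a \emph{rotation}. It commutes with congruences, preserves isotropic subspaces, and moves the eigenvalues of all pencils by the same real M\"obius transformation. So it preserves (\ref{gamma}), with a transformed $f$.

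\section{Split Block Kronecker Ansatz Spaces}\label{sec3}

Suppose that $f=f_1\cdots f_r$, where $f_a\in\F[\lambda]$ has odd grade $2\eta_a+1$ and the grades add up to $N$. Put
$$\eta=\eta_1+\dots+\eta_r=\frac{N-r}2,\qquad \Lambda=\Lambda_{\eta_1}\oplus\dots\oplus\Lambda_{\eta_r},\qquad K=L_{\eta_1}\oplus\dots\oplus L_{\eta_r}.$$

\begin{definition}[Split Block Kronecker Ansatz Space]
We denote by $\SG(f_1,\dots,f_r)$ the set of symmetric $N\times N$ pencils $\cL$ such that
\begin{equation}\label{ansatz}
(\Lambda\oplus I_\eta)^T\,\cL\,(\Lambda\oplus I_\eta)=\diag(\alpha_1f_1,\dots,\alpha_rf_r)\oplus0_{\eta\times\eta}
\end{equation}
for some $\alpha_1,\dots,\alpha_r\in\F$.
\end{definition}

For $r=1$ this is the space $\BG_{\eta+1}(f)$ of \cite{FS}, and for $r=N$ it consists of diagonal pencils. Fix symmetric pencils $M_a$ with $\Lambda_{\eta_a}^TM_a\Lambda_{\eta_a}=f_a$. Diagonal ones always exist.

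\begin{theorem}[Characterization of $\SG(f_1,\dots,f_r)$]\label{thm_SG}
The space $\SG(f_1,\dots,f_r)$ consists of the pencils
\begin{equation}\label{form}
\cL=\left[\begin{array}{c|c}M&K^TC\\\hline C^TK&0\end{array}\right],\qquad
M=\bigoplus_{a=1}^r\alpha_aM_a+K^TB+B^TK,
\end{equation}
with $\alpha_a\in\F$, $B\in\F^{\eta\times(\eta+r)}$ and $C\in\F^{\eta\times\eta}$. It is a symmetric ansatz space for $P$ of dimension $\eta N+r=N+\eta(N-2)$.
\end{theorem}

\begin{proof}
We use two facts from \cite[Sec.~3]{FS}. A pencil $R$ with $R\Lambda_\kappa=0$ is a constant matrix times $L_\kappa$. A pencil $R$ with $\Lambda_\kappa^TR\Lambda_{\kappa'}=0$ equals $B_1L_{\kappa'}+L_\kappa^TB_2$ with unique constant matrices $B_1,B_2$. Applied block by block, and combined with symmetry, the second fact shows that
\begin{equation}\label{kernel}
M=M^T,\ \Lambda^TM\Lambda=0\quad\Longleftrightarrow\quad M=K^TB+B^TK,
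\end{equation}
with $B$ unique. This gives (\ref{form}) and the dimension $r+\eta(\eta+r)+\eta^2$.

There is a matrix polynomial $U=[\,\widehat K\ \ \Lambda\,]$ with $\det U=\pm1$ and $KU=[\,I_\eta\ \ 0\,]$. The matrix $(U\oplus I)^T\cL(U\oplus I)$ is block antitriangular with antidiagonal blocks $C$, $\Lambda^TM\Lambda$, $C^T$. Thus, for any pencil $M$,
\begin{equation}\label{det}
\det\begin{bmatrix}M&K^TC\\C^TK&0\end{bmatrix}=(-1)^\eta(\det C)^2\det(\Lambda^TM\Lambda).
\end{equation}
So (\ref{gamma}) holds with $\gamma=(-1)^\eta(\det C)^2\alpha_1\cdots\alpha_r$.
\end{proof}

\begin{example}
Let $f_1=\lambda^3+p_2\lambda^2+p_1\lambda+p_0$ and $f_2=\lambda-\mu$. Then $\SG(f_1,f_2)$ consists of the pencils
$$\left[\begin{array}{ccc|c}
\alpha_1(\lambda+p_2)-2b_1&\lambda b_1-b_2&-b_3&-c\\
\lambda b_1-b_2&\alpha_1(\lambda p_1+p_0)+2\lambda b_2&\lambda b_3&\lambda c\\
-b_3&\lambda b_3&\alpha_2(\lambda-\mu)&0\\\hline
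-c&\lambda c&0&0\end{array}\right]$$
with determinant $-c^2\alpha_1\alpha_2f_1f_2$. Its dimension is six, whereas $\BG_2(f_1f_2)$ has dimension five.
\end{example}

We will recognize these spaces through the following description, which is unaffected by rotations.

\begin{lemma}\label{lem_recognize}
Let $\cL=\cL_1\oplus\dots\oplus\cL_r$ be symmetric with simple eigenvalues, where $\cL_a$ has size $2\eta_a+1$ and an isotropic subspace $Z_a$ of dimension $\eta_a$. Let $\cT$ be spanned by the coordinate projectors onto the $r$ blocks and by all matrices whose image lies in $Z=Z_1\oplus\dots\oplus Z_r$. Then $\{T^T\cL+\cL T: T\in\cT\}$ is congruent to $\SG(\det\cL_1,\dots,\det\cL_r)$.
\end{lemma}

\begin{proof}
In a basis ending with a basis of $Z_a$ we have $\cL_a=\left[\begin{smallmatrix}M_a&K_a^T\\K_a&0\end{smallmatrix}\right]$. Suppose the rows of $K_a$ were dependent at some $\lambda_0\in\C\cup\{\infty\}$. After a complex congruence, a row and the matching column of $\cL_a$ would vanish at $\lambda_0$ and meet in a zero entry. Then $\lambda_0$ would be a multiple eigenvalue.

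Hence the Kronecker form of the $\eta_a\times(\eta_a+1)$ pencil $K_a$ is $L_{\eta_a}$. After a congruence, $\cL$ therefore has the form (\ref{form}) with $\alpha_a=1$, $B=0$ and $C=I$, and $\Lambda_{\eta_a}^TM_a\Lambda_{\eta_a}$ is a nonzero multiple of $\det\cL_a$ by (\ref{det}). The matrices $T=\left[\begin{smallmatrix}0&0\\B&C\end{smallmatrix}\right]$ give exactly the pencils (\ref{form}) with all $\alpha_a=0$. The projectors supply the $\alpha_a$.
\end{proof}

\section{The Largest Symmetric Ansatz Spaces}\label{sec4}

For $r=1$ and $r=2$ the dimension in Theorem \ref{thm_SG} is the number $d_N$ from (\ref{dN}). We now show that no other construction does as well.

\begin{theorem}[Maximal Dimension and Extremal Spaces]\label{thm_max}
Let $P$ have $N\ge2$ simple eigenvalues, let $f=\det P$, and let $\V$ be a symmetric ansatz space for $P$.
\begin{enumerate}
\item We have $\dim\V\le d_N$.
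\item Assume that $\F=\C$, or that $\F=\R$ and $P$ has a real eigenvalue. Then $\dim\V=d_N$ if and only if $\V$ is congruent over $\F$ to
\begin{itemize}
\item $\SG(f)=\BG_{(N+1)/2}(f)$, if $N$ is odd;
\item $\SG(f_1,f_2)$ for a factorization $f=f_1f_2$ over $\F$ into factors of odd grade, if $N$ is even.
\end{itemize}
In particular, the bound is attained under this assumption.
\end{enumerate}
\end{theorem}

Until the last step of the proof we work over $\C$. Choose a regular $\cL\in\V$. After a rotation its leading coefficient $X$ is nonsingular. Its eigenvectors then form an $X$-orthogonal basis, so after a congruence
\begin{equation}\label{diag}
\cL(\lambda)=\diag(\lambda-\lambda_1,\dots,\lambda-\lambda_N).
\end{equation}

\subsection{The Isotropy Principle}

Every pencil in $\V$ is singular at $\lambda_j$. Lemma \ref{lem_schur} thus gives $\cE_{jj}(\lambda_j)=0$ for all $\cE\in\V$. Consequently there is a unique matrix $T$ with
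$$\cE=T^T\cL+\cL T,\qquad\text{that is,}\qquad \cE_{ij}=(\lambda-\lambda_i)T_{ij}+(\lambda-\lambda_j)T_{ji}.$$
Let $\cT\cong\V$ be the space of these matrices, and let $\cD$ be its subspace of diagonal matrices. Then $I\in\cD$, and $D\cL\in\V$ for all $D\in\cD$. Put
$$U_j=\{\cE(\lambda_j)e_j:\cE\in\V\}=\{\cL(\lambda_j)Te_j:T\in\cT\}.$$
The vectors of $U_j$ have $j$-th entry zero. Let $\cU\subseteq U_1\oplus\dots\oplus U_N$ be the image of the map $T\mapsto(\cL(\lambda_j)Te_j)_j$. The kernel of this map is $\cD$, so
\begin{equation}\label{count0}
\dim\V=\dim\cD+\dim\cU .
\end{equation}
The elements of $\cU$ that vanish outside the $i$-th summand come from the \emph{arrow pencils}
$$\cA_i(\ell,z)=\diag(\ell_1,\dots,\ell_N)\,\cL+\cL ze_i^T+e_iz^T\cL,\qquad z_i=0,$$
that lie in $\V$. The component of $\cA_i(\ell,z)$ in $U_i$ is $\cL(\lambda_i)z$.

\begin{lemma}[Isotropy Principle]\label{lem_iso}
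Let $\cA_i(\ell,z)\in\V$, where $\ell_c\ne0$ for $c\ne i$ and $\rho:=\ell_i-\sum_{c\ne i}z_c^2/\ell_c\neq0$. Then
\begin{equation}\label{iso0}
\sum_{c\ne i}\frac{z_c^2(\lambda_i-\lambda_c)}{\ell_c}=0,
\end{equation}
and for all $j\ne i$ and $u\in U_j$,
\begin{equation}\label{iso}
\sum_{c\ne i,j}\frac{u_c^2}{\ell_c(\lambda_j-\lambda_c)}
+\frac{\big(u_i-\sum_{c\ne i}z_cu_c/\ell_c\big)^2}{\rho\,(\lambda_j-\lambda_i)}=0 .
\end{equation}
\end{lemma}

\begin{proof}
The Schur complement of $\cA_i(\ell,z)$ in position $(i,i)$ is
$$\ell_i(\lambda-\lambda_i)-\sum_{c\ne i}z_c^2(\lambda-\lambda_c)/\ell_c .$$
It must vanish at $\lambda_i$. This is (\ref{iso0}), and it shows that the Schur complement equals $\rho(\lambda-\lambda_i)$. At $\lambda_j$, the $j$-th row and column of $\cA_i(\ell,z)$ vanish. The remaining matrix $J$ is nonsingular, and the left side of (\ref{iso}) is $u^TJ^{-1}u$. Now apply Lemma \ref{lem_schur} to $\cA_i(\ell,z)+s\cE$ at $\lambda_j$.
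\end{proof}

Call two indices equivalent if every $D\in\cD$ has the same diagonal entry at both. Let $r$ be the number of classes, and write $D_A$ for the value of $D$ on the class $A$. Clearly $\dim\cD\le r$, and some $D\in\cD$ takes $r$ distinct values. For the pencil $(I+tD)\cL$, identity (\ref{iso}) reads
$$\sum_A\frac1{1+tD_A}\sum_{c\in A\setminus\{j\}}\frac{u_c^2}{\lambda_j-\lambda_c}=0 .$$
The functions $1/(1+tD_A)$ are linearly independent, so every inner sum vanishes. Hence the coordinate projection $U_j^A$ of $U_j$ to $\C^{A\setminus\{j\}}$ is isotropic for the nonsingular matrix $\diag\big((\lambda_j-\lambda_c)^{-1}\big)$, and
\begin{equation}\label{proj}
U_j\subseteq\bigoplus_AU_j^A,\qquad\dim U_j^A\le\big\lfloor|A\setminus\{j\}|/2\big\rfloor .
\end{equation}

Let $o$ be the number of classes of odd size, and let $N_e$ be the total size of the other classes. By (\ref{proj}), $\dim U_j\le(N-o)/2$, and this bound drops by one if the class of $j$ has even size. As $r\le o+N_e/2$, equation (\ref{count0}) yields
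\begin{equation}\label{count}
\dim\V\le r+\frac{N(N-o)}2-N_e\le\frac{N^2-o(N-2)-N_e}2 .
\end{equation}
This suffices unless $o=0$, which we treat next.

\begin{lemma}\label{lem_even}
If all classes have even size, then $\dim\V<d_N$.
\end{lemma}

\begin{proof}
Put $h=N/2-1$. Then $\dim U_j\le h$ for all $j$, and $d_N=hN+2$. Assume $\dim\V\ge d_N$. Then
$$hN\ge\dim\cU\ge hN-(r-2).$$
So $r\ge 2$, and at most $r-2$ indices $j$ have $\dim U_j<h$. Choose a class $A$ without such an index, and choose $i\ne j$ in $A$. For these two indices equality holds throughout (\ref{proj}).

The elements of $\cU$ that vanish outside the $i$-th summand form a subspace $U_i^0\subseteq U_i$ of codimension at most $r-2$. There are $r-1$ classes other than $A$. Hence $U_i^0$ projects onto $U_i^B$ for at least one class $B\ne A$.

Let $\cA_i(\delta,z)\in\V$ and $u\in U_j^B\subseteq U_j$. Apply (\ref{iso}) to $D\cL+t\cA_i(\delta,z)$, with $D\in\cD$ near $I$ and $t$ small. Here $u_i=0$, $\rho=D_A+O(t)$, and $\ell_c=D_B+t\delta_c$ for $c\in B$. The coefficient of $t^2$ gives
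$$\frac1{D_B^3}\sum_{c\in B}\frac{\delta_c^2u_c^2}{\lambda_j-\lambda_c}+\frac{(z^Tu)^2}{D_B^2D_A(\lambda_j-\lambda_i)}=0 .$$
The ratio $D_A/D_B$ is not constant, so $z^Tu=0$.

Let $\cL_B$ be the diagonal block of $\cL$ on $B$. The subspaces $\cL_B(\lambda_i)^{-1}U_i^B$ and $\cL_B(\lambda_j)^{-1}U_j^B$ have dimension $|B|/2$ and are isotropic for $\cL_B(\lambda_i)$ and $\cL_B(\lambda_j)$, respectively. We have just shown that they are $\cL_B(\lambda_j)$-orthogonal to each other. The second is its own orthogonal complement, so they coincide. This subspace is then isotropic for the pencil $\cL_B$, and $\det\cL_B$ is a square. That contradicts the simplicity of the eigenvalues.
\end{proof}

\subsection{Proof of the Classification}

\begin{proof}[Proof (Theorem \ref{thm_max})]
By Lemma \ref{lem_even} we may assume $o\ge1$. Since $o$ has the parity of $N$, the right side of (\ref{count}) is at most $d_N$. This proves the first statement.

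The spaces listed in the second statement have dimension $d_N$ by Theorem \ref{thm_SG}. Conversely, let $\dim\V=d_N$. Then all estimates leading to (\ref{count}) are equalities, which means the following.
\begin{itemize}
\item All classes have odd size, and $r\in\{1,2\}$.
\item $\cD$ contains every diagonal matrix that is constant on the classes.
\item $\cU=\bigoplus_jU_j$, and equality holds throughout (\ref{proj}).
\end{itemize}
Put $h=(N-r)/2$, so that $\dim U_j=h$ and $d_N=hN+r$.

\smallskip
\emph{Step 1: $\cT$ contains many matrices of rank one.} We claim that
\begin{equation}\label{Zi}
Z_i:=\{z:ze_i^T\in\cT\}\qquad\text{satisfies}\qquad\cL(\lambda_i)Z_i=U_i .
\end{equation}
The space $U_i$ is spanned by vectors $\cL(\lambda_i)z$ where $z_i=0$ and $z$ is supported in a single class. For each such $z$ there is an arrow pencil $\cA_i(\delta,z)\in\V$. It suffices to show that $\delta$ is constant on $A\setminus\{i\}$ for every class $A$, because these constants can be removed by subtracting an element of $\cD\cL$.

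Apply Lemma \ref{lem_iso} to $\cL+t\cA_i(\delta,z)$, so that $\ell_c=1+t\delta_c$. Let $j\in A\setminus\{i\}$. We regard the left side of (\ref{iso}) as a quadratic form in $u$ over $\C(t)$ and restrict it to the coordinates in $A\setminus\{j\}$. It vanishes on $U_j^A$, which has half the dimension. So its determinant is a square in $\C(t)$. Up to a nonzero constant, this determinant is
$$\frac{\ell_j}{\rho\prod_{c\in A\setminus\{i\}}\ell_c}\quad\text{if }i\in A,\qquad\quad
\frac{\ell_j}{\prod_{c\in A}\ell_c}\Big(1+\frac{t^2}{\rho}\sum_{c\in A}\frac{z_c^2}{\ell_c}\Big)\quad\text{if }i\notin A .$$
In the first case the form is diagonalized by a substitution of determinant one. In the second case it is a rank-one update of a diagonal form, and we have used
$$\sum_{c\in A}\frac{z_c^2(\lambda_j-\lambda_c)}{\ell_c}=(\lambda_j-\lambda_i)\sum_{c\in A}\frac{z_c^2}{\ell_c}.$$
This follows from (\ref{iso0}) if $z$ is supported in $A$, and is trivial otherwise.

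In both cases the determinant is $\ell_j$ times a nonzero function that does not depend on $j$. Therefore $(1+t\delta_j)(1+t\delta_{j'})$ is a square for all $j,j'\in A\setminus\{i\}$. This forces $\delta_j=\delta_{j'}$ and proves (\ref{Zi}).

\smallskip
\emph{Step 2: Orthogonality.} Let $i\ne j$, $z\in Z_i$ and $u\in U_j$. Apply (\ref{iso}) to $\cL+t(\cL ze_i^T+e_iz^T\cL)$ and subtract the same identity for $t=0$. The result is
$$\Big(u_i-t\sum_{c\ne i}z_cu_c\Big)^2=u_i^2\big((1+tz_i)^2-t^2z^Tz\big).$$
Comparing coefficients gives $z^Tu=0$ in every case, and $z^Tz=0$ if $u_i\ne0$. By (\ref{Zi}), the spaces $Z_i$ and $Z_j$ are thus $\cL(\lambda_j)$-orthogonal. Exchanging $i$ and $j$, we see that they are $\cL(\lambda)$-orthogonal for every $\lambda$.

Suppose now that $i\ne j$ lie in the same class $A$. The space $U_j^A$ is its own orthogonal complement for a nonsingular diagonal form. It cannot contain $e_i$, so it contains a vector with $u_i\ne0$. Hence $z^Tz=0$ on $Z_i$. The isotropy of $U_i$ gives $z^T\cL(\lambda_i)z=0$ as well. Thus $Z_i$ is isotropic for the pencil $\cL$.

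\smallskip
\emph{Step 3: The common zero block.} Let $Z$ be the sum of those $Z_i$ for which $\{i\}$ is not a class. (For $N=2$ this means $Z=0$.) By Step 2, $Z$ is isotropic for $\cL$, so $\dim Z\le h$. Since $\dim Z_i\ge h$, all these $Z_i$ equal $Z$.

If $\{i\}$ is a class, then $e_i\in Z_i$ and $\dim Z_i=h+1$. The sum $Z_i+Z$ is isotropic for the matrix $\cL(\lambda_i)$ of rank $N-1$, so its dimension is at most $h+1$. Hence $Z\subseteq Z_i$ in this case, too.

Thus $\cT$ contains all matrices with image in $Z$. No nonzero diagonal matrix is among them, since no $e_c$ lies in $Z$. A comparison of dimensions gives
\begin{equation}\label{Tfinal}
\cT=\cD\oplus\{S:\im S\subseteq Z\}.
\end{equation}
Let $|A|>1$ and $i\in A$. The matrix $\cL(\lambda_i)$ maps $Z$ bijectively onto $U_i$, and the preimage of $U_i^A$ lies in $\C^A$. Therefore $Z$ is a direct sum of subspaces of the $\C^A$ of dimensions $(|A|-1)/2$. Lemma \ref{lem_recognize} completes the proof for $\F=\C$.

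\smallskip
\emph{Step 4: The real case.} Choose $\cL$ real, apply the above to the complexification of $\V$, and return to the original coordinates. The spaces $\cT$ and $\cD=\{T\in\cT:\cL T\text{ is symmetric}\}$ are invariant under complex conjugation.

If $\overline Z\ne Z$, then $N\ge3$, and $\cT$ contains all matrices with image in $Z+\overline Z$. This gives $\dim\cT\ge(h+1)N>d_N$, which is impossible. So $Z$ is real. Conjugation also permutes the $r\le2$ minimal idempotents of $\cD$, which are the spectral projectors of the classes. It fixes the one whose class contains a real eigenvalue, and hence all of them. Now Lemma \ref{lem_recognize} applies over $\R$.
\end{proof}

\begin{remark}
For $n>1$ the extremal spaces are built from $\det P$, so they mark a limit and are not a practical recipe. For symmetric $P$ of odd degree $k=2\eta+1$, the symmetric pencils in $\mathbb{G}_{\eta+1}(P)$ are written directly in terms of the $P_i$. By \cite[Thm.~1]{FS} they form a space of dimension $k\eta n^2+1=\frac12N(N-n)+1$, which exceeds $(1-1/k)d_N$.
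\end{remark}

\subsection{Application: Block-symmetric Formulas}

By (\ref{dimBG}), the largest of the spaces $\BG_{\eta+1}(P)$ has $k\lfloor(k-1)/2\rfloor$ free $n\times n$ blocks. We compare it with all formulas of the same type.

\begin{corollary}[Optimality of $\BG_{\eta+1}(P)$]
Let $k\ge2$, and let $A_0,\dots,A_k$ and $B_1,\dots,B_s$ be real symmetric $k\times k$ pencils, with $B_1,\dots,B_s$ linearly independent. Assume that for every $n$ and almost every real $P$ of degree $k$, almost all pencils
$$\alpha\sum_{i=0}^kA_i(\lambda)\otimes P_i+\sum_{j=1}^sB_j(\lambda)\otimes W_j,\qquad\alpha\in\R,\quad W_j\in\R^{n\times n},$$
are strong linearizations for $P$. Then $s\le d_k-1$. Hence the number of free blocks in \cite{FS} is optimal for odd $k$, and within one of the optimum for even $k$.
\end{corollary}

\begin{proof}
Take $n=1$ and two admissible polynomials with simple roots that are not proportional. The determinant of any combination of the $B_j$ is a constant multiple of both, so it vanishes. The ansatz space for either polynomial contains a regular pencil, and thus has dimension $s+1$. Apply Theorem \ref{thm_max}.
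\end{proof}

\section{Real Ansatz Spaces and the Sign Characteristic}\label{sec5}

From now on $\F=\R$. Real symmetric linearizations of $P$ need not be congruent to each other, so we ask for the largest space through a prescribed one.

\begin{definition}[Negative Index]
Let $\cL=\lambda X+Y$ be a real symmetric strong linearization for $P$. Its negative index $w(\cL)$ is the least number of negative eigenvalues of a nonsingular matrix $\alpha X+\beta Y$ with $\alpha,\beta\in\R$. The largest dimension of a real symmetric ansatz space containing $\cL$ is denoted by $d(\cL)$.
\end{definition}

\subsection{Definite Pencils}

The pencil $\cL$ is definite if and only if $w(\cL)=0$. It is then congruent to a diagonal pencil, and scaling the diagonal entries gives $d(\cL)\ge N$. For nonsingular $X$ these are the pencils $\cL(\lambda)v(X^{-1}Y)$, $v\in\R[\lambda]$, of the kind studied in \cite[Sec.~5]{NNT}. There are other spaces, however.

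\begin{example}\label{ex_def}
The pencils
$$\begin{bmatrix}a(\lambda+1)&0&c(\lambda+1)\\0&a(\lambda-1)&c(\lambda-1)\\c(\lambda+1)&c(\lambda-1)&b\lambda\end{bmatrix},\qquad a,b,c\in\R,$$
have determinant $a(ab-2c^2)(\lambda^3-\lambda)$, and the choice $a=b=1$, $c=0$ is definite. Since $ab-2c^2$ is irreducible, no congruence makes all of them diagonal.
\end{example}

To bound all such spaces we construct a separating vector. For a linear family of matrices $H_v$, indexed by a finite-dimensional real vector space, we call $x$ \emph{separating} if $v\mapsto H_vx$ is injective. The next lemma transfers this property between families with the same determinant. It uses the classical fact that a determinant governs the joint law of quadratic forms in a Gaussian vector (see, e.g., \cite{GI}).

\begin{lemma}[Transfer of Separating Vectors]\label{lem_gauss}
Let $H_v$ and $\widetilde H_v$ be linear families of real symmetric matrices, possibly of different sizes. Let $J$ and $\widetilde J$ be real, symmetric and nonsingular, with $J$ definite, and assume
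$$\det(I+J^{-1}H_v)=\det(I+\widetilde J^{-1}\widetilde H_v)\qquad\text{for all }v .$$
If the family $H_v$ has a separating vector, then so does the family $\widetilde H_v$.
\end{lemma}

\begin{proof}
We may assume that $J$ is positive definite, by changing the signs of $J$ and $H_v$ if necessary. For a symmetric matrix $\Sigma$ and a polynomial $\psi(x)$, put
$$\mathbb{E}_\Sigma[\psi]=\Big(\exp\Big(\tfrac12\sum_{a,b}\Sigma_{ab}\partial_a\partial_b\Big)\psi\Big)(0).$$
For positive definite $\Sigma$ this is the expectation under the centered Gaussian law with covariance $\Sigma$. In that case
$$\sum_{j\ge0}\frac{(-t/2)^j}{j!}\,\mathbb{E}_\Sigma\big[(x^THx)^j\big]=\det(I+t\Sigma H)^{-1/2}$$
as power series in $t$. The coefficients on both sides are polynomials in $\Sigma$, so the identity holds for all symmetric $\Sigma$.

Choose a basis $v_1,\dots,v_d$, put $q=(x^TH_{v_1}x,\dots,x^TH_{v_d}x)$, and define $\widetilde q$ in the same way. The hypothesis gives
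\begin{equation}\label{moments}
\mathbb{E}_{J^{-1}}[\varphi(q)]=\mathbb{E}_{\widetilde J^{-1}}[\varphi(\widetilde q)]
\end{equation}
whenever $\varphi$ is a power of a linear form. Such powers span all polynomials, so (\ref{moments}) holds for every $\varphi$.

The gradient of $x^TH_vx$ is $2H_vx$. By the Jacobian criterion, a separating vector exists if and only if the components of $q$ are algebraically independent. If $\varphi(\widetilde q)=0$, then (\ref{moments}) for $\varphi^2$ gives $\mathbb{E}_{J^{-1}}[\varphi(q)^2]=0$. As $J$ is positive definite, $\varphi(q)=0$, and hence $\varphi=0$.
\end{proof}

We prove the dimension bound for matrix polynomials of any degree, because Section \ref{sec_sign} needs it in this form.

\begin{theorem}[Dimension Bound in the Definite Case]\label{thm_def}
Let $\cP$ be a real vector space of real symmetric $m\times m$ matrix polynomials, and let $Q\in\cP$. Assume that
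\begin{enumerate}
\item $\det R$ is a constant multiple of $\det Q$ for every $R\in\cP$;
\item $Q(a)$ is negative definite and $Q(b)$ is positive definite for some $a<b$;
\item the zeros $\lambda_1<\dots<\lambda_p$ of $\det Q$ in $(a,b)$ are simple.
\end{enumerate}
Then $\dim\cP\le m$.
\end{theorem}

\begin{proof}
We may assume that $\cP$ has finite dimension. For $R\in\cP$ put $A_R(\lambda)=Q(\lambda)^{-1}R(\lambda)$. By the first assumption, the characteristic polynomial of $A_R(\lambda)$ does not depend on $\lambda$. For $\lambda$ near $a$ the matrix $A_R(\lambda)$ is diagonalizable, so it is annihilated by the square-free part of that polynomial. This is an identity of rational functions. Therefore, at all points where $A_R$ has no pole, $A_R(\lambda)$ is diagonalizable with the same eigenvalues and the same rank.

\smallskip
\emph{Step 1: A filtration of $\cP$.} Fix $i$. The matrix $Q(\lambda_i)$ has rank $m-1$. Block elimination gives a real rational matrix $G$, finite and nonsingular at $\lambda_i$, such that
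$$G^TQG=\begin{bmatrix}q&0\\0&J\end{bmatrix},\qquad G^TRG=\begin{bmatrix}\phi_R&u_R^T\\u_R&H_R\end{bmatrix}.$$
Here the scalar $q$ has a simple zero at $\lambda_i$, the matrix $J(\lambda_i)$ is nonsingular, and the second equation defines $\phi_R,u_R,H_R$. From here on, $J$, $\phi_R$, $u_R$, $H_R$ and the derivatives $\phi_R'$, $u_R'$ denote their values at $\lambda_i$. Lemma \ref{lem_schur} shows that
\begin{equation}\label{null}
\phi_R=0,\qquad u_R^TJ^{-1}u_R=0\qquad(R\in\cP).
\end{equation}
Define $\cP_0=\cP$ and
$$\cP_i=\{R\in\cP_{i-1}: u_R=0,\ \phi_R'=0\}.$$
For $R\in\cP_i$ the function $A_R$ has no pole at $\lambda_i$, and
\begin{equation}\label{limit}
(G^{-1}A_RG)(\lambda_i)=\begin{bmatrix}0&*\\0&J^{-1}H_R\end{bmatrix}.
\end{equation}
In particular $\ker Q(\lambda_i)\subseteq\ker A_R(\lambda_i)$.

\smallskip
\emph{Step 2: Definiteness persists on images.} Let $R\in\cP_i$ and $\lambda\in[a,\lambda_i]$. For $i=p$ we allow all $\lambda\in[a,b]$. On this interval $A_R$ is continuous, diagonalizable and of constant rank. Its kernel and image are complementary. They are $Q(\lambda)$-orthogonal because $QA_R$ is symmetric. Since $\ker Q(\lambda)\subseteq\ker A_R(\lambda)$, the form $Q(\lambda)$ is nondegenerate on $\im A_R(\lambda)$. It is negative definite there for $\lambda=a$, and by continuity it stays so on the whole interval.

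For $i=p$ and $\lambda=b$ this forces $A_R$ to have rank zero. Hence $\cP_p=0$. For $\lambda=\lambda_i$, equation (\ref{limit}) gives
\begin{equation}\label{neg}
(H_Ry)^TJ^{-1}(H_Ry)<0\qquad\text{whenever }R\in\cP_i\text{ and }H_Ry\ne0 .
\end{equation}

\smallskip
\emph{Step 3: A separating vector.} We show by descending induction on $i$ that, for some $\mu\in[a,\lambda_1)$, the family $R(\mu)$, $R\in\cP_i$, has a separating vector. For $i=0$ this gives an injection $\cP\to\R^m$ and proves the theorem. The case $i=p$ is trivial.

Assume the claim for some $i\ge1$. The matrix $Q(\mu)$ is definite, and (\ref{limit}) shows that
$$\det(I+Q(\mu)^{-1}R(\mu))=\det(I+J^{-1}H_R)\qquad(R\in\cP_i).$$
By Lemma \ref{lem_gauss} there is a vector $y$ such that $R\mapsto H_Ry$ is injective on $\cP_i$. Write $\cP_{i-1}=\mathcal{C}\oplus\cP'$, where $\cP'=\{R\in\cP_{i-1}:u_R=0\}$. For $\kappa\in\R$ consider the linear map
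$$\Psi_\kappa(S,R)=\begin{bmatrix}\phi_R'\\u_S+H_Ry+\kappa u_R'\end{bmatrix},\qquad S\in\mathcal{C},\ R\in\cP'.$$
If $\Psi_0(S,R)=0$, then $R\in\cP_i$ and $H_Ry=-u_S$. By (\ref{null}) and (\ref{neg}) both vectors vanish, so $R=S=0$. Thus $\Psi_0$ is injective, and we can fix a small $\kappa\ne0$ for which $\Psi_\kappa$ is injective. Now
$$\lim_{s\to0}\ \Big(G^T\big(\tfrac s\kappa S+R\big)G\Big)(\lambda_i+s)\begin{bmatrix}\kappa/s\\y\end{bmatrix}
=\begin{bmatrix}\kappa&0\\0&I\end{bmatrix}\Psi_\kappa(S,R).$$
So for some small $s\ne0$ there is a vector $x$ such that $R\mapsto R(\lambda_i+s)x$ is injective on $\cP_{i-1}$. Some maximal minor of the map $R\mapsto R(\lambda)x$ is then a nonzero polynomial in $\lambda$. It is nonzero at some point of $[a,\lambda_1)$, which completes the induction.
\end{proof}

\begin{corollary}[Spaces Containing a Definite Pencil]\label{cor_def}
Let $P$ have $N$ simple eigenvalues, and let $\cL$ be a real symmetric definite strong linearization for $P$. Then $d(\cL)=N$.
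\end{corollary}

\begin{proof}
After a rotation, the leading coefficient of $\cL$ is positive definite. Theorem \ref{thm_def} then applies with $Q=\cL$ and a sufficiently large interval $[a,b]$.
\end{proof}

\begin{remark}
Simple eigenvalues are needed: the pencils $\lambda X$ with $X=X^T$ form a space of dimension $N(N+1)/2$ that contains $\lambda I$. The result also fails for Hermitian pencils. Taking $c$ complex in Example \ref{ex_def}, with $\overline c$ in the last row, gives a space of real dimension four.
\end{remark}

\subsection{Arbitrary Sign Characteristics}\label{sec_sign}

At a simple real eigenvalue, the number of negative eigenvalues of $\alpha X+\beta Y$ changes by one. Since we may also change the sign of $(\alpha,\beta)$, a pencil with a real eigenvalue has $0\le w(\cL)\le\lfloor(N-1)/2\rfloor$.

\begin{theorem}[Dimension and Negative Index]\label{thm_sign}
Let $P$ be real with $N\ge2$ simple eigenvalues, at least one of them real. Let $\cL$ be a real symmetric strong linearization for $P$ and put $w=w(\cL)$. Then
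\begin{equation}\label{bounds}
N+w(N-2)\ \le\ d(\cL)\ \le\ N+w(2N-w-1).
\end{equation}
The upper bound is less than twice the lower one. The lower bound is an equality for $w=0$ and for $w=\lfloor(N-1)/2\rfloor$. Moreover, $d(\cL)=d_N$ if and only if $w=\lfloor(N-1)/2\rfloor$.
\end{theorem}

\begin{proof}
Put $m=N-2w\ge1$. After a rotation, $X$ is nonsingular and has exactly $w$ negative eigenvalues. The sign of a real eigenvalue with real eigenvector $x$ is the sign of $x^TXx$. By the canonical form under real congruence \cite{LR}, two real symmetric pencils with nonsingular leading coefficients and the same simple eigenvalues are congruent if these signs agree.

\smallskip
\emph{The lower bound.} As $\lambda$ runs through $\R$, the number of positive eigenvalues of the nonsingular matrices $\cL(\lambda)$ moves from $w$ to $N-w$. By the definition of $w$ it stays in this range, and at each real eigenvalue it changes by the sign of that eigenvalue. For $a=1,\dots,m$, collect the eigenvalues at which it passes between $w+a-1$ and $w+a$. Their signs alternate, beginning and ending with $+1$. Let $f_a$ be the monic polynomial with these roots, and add all nonreal eigenvalues to the roots of $f_1$. Each $f_a$ is real and has odd degree. Consider
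\begin{equation}\label{normal}
\begin{bmatrix}M&K^T\\K&0\end{bmatrix}\in\SG(f_1,\dots,f_m),\qquad\Lambda^TM\Lambda=Q:=\diag(f_1,\dots,f_m).
\end{equation}
At a real root $\mu$ of $f_a$, this pencil has an eigenvector $x(\mu)$, where $x(\lambda)=\left[\begin{smallmatrix}\Lambda(\lambda)e_a\\\xi\end{smallmatrix}\right]$ with a suitable constant $\xi$. Its quadratic form at $x(\lambda)$ equals $f_a(\lambda)$. Differentiating at $\mu$, we see that the sign of $\mu$ is that of $f_a'(\mu)$. These signs also alternate and begin with $+1$. Hence $\cL$ is congruent to (\ref{normal}), and Theorem \ref{thm_SG} with $\eta=w$ gives the lower bound.

\smallskip
\emph{The upper bound.} We may assume that $\cL$ equals (\ref{normal}). Let $\V$ be a symmetric ansatz space containing it. Let $\mathcal{S}$ be the space of all symmetric $N\times N$ pencils, and let $\mathcal{S}'$ consist of those of the form $M'\oplus0_{w\times w}$. Then $\dim\mathcal{S}/\mathcal{S}'=w(2N-w+1)$. Put $\V'=\V\cap\mathcal{S}'$, and let $\V''$ be the kernel of the map
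$$\V'\ni M'\oplus0\longmapsto\Lambda^TM'\Lambda .$$
By (\ref{det}), $\det(Q+\Lambda^TM'\Lambda)$ is a constant multiple of $\det Q$. By homogeneity and continuity, Theorem \ref{thm_def} applies to the span of $Q$ and the image of this map. Therefore
\begin{equation}\label{part1}
\dim\V'/\V''\le m .
\end{equation}

By (\ref{kernel}), each element of $\V''$ equals $T^T\cL+\cL T$ with $T=\left[\begin{smallmatrix}0&0\\B&0\end{smallmatrix}\right]$. We complexify, let $x_1,\dots,x_N$ be eigenvectors that bring $\cL$ to the form (\ref{diag}), and attach to $T$ the functional
$$\psi_T(\cE)=\sum_{j=1}^N(Tx_j)^T\cE(\lambda_j)x_j,\qquad\cE\in\mathcal{S}.$$
It vanishes on $\mathcal{S}'$, because only the last $w$ entries of $Tx_j$ can be nonzero. It also vanishes on $\V$. Indeed, in the coordinates of (\ref{diag}) its $j$-th term is $\sum_{c\ne j}u_c\widetilde u_c/(\lambda_j-\lambda_c)$ for two vectors $u,\widetilde u$ of the isotropic space $U_j$. In the same coordinates,
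$$\psi_T(e_je_j^T)=T_{jj},\qquad\psi_T\big((\lambda-\lambda_i)(e_ie_j^T+e_je_i^T)\big)=(\lambda_j-\lambda_i)T_{ij}\quad(i\ne j).$$
So $T\mapsto\psi_T$ is injective. Thus $\V''$ embeds into the annihilator of the subspace $\V/\V'$ of $\mathcal{S}/\mathcal{S}'$, and
\begin{equation}\label{part2}
\dim\V/\V'+\dim\V''\le w(2N-w+1).
\end{equation}
Adding (\ref{part1}) and (\ref{part2}) gives the upper bound.

\smallskip
Twice the lower bound exceeds the upper bound by $m+w(w-1)>0$. The two equality cases follow from Corollary \ref{cor_def} and Theorem \ref{thm_max}. Finally, if $d(\cL)=d_N$, then $\cL$ has a real isotropic subspace of dimension $\lfloor(N-1)/2\rfloor$ by Theorem \ref{thm_max}. Every nonsingular $\alpha X+\beta Y$ then has at least that many negative eigenvalues.
\end{proof}

\section{Conclusions}\label{sec6}

For matrix polynomials with simple eigenvalues we have bounded the dimension of every space of symmetric linearizations. Over $\C$, and over $\R$ in the presence of a real eigenvalue, the bound is sharp and all extremal spaces are of block Kronecker type. For odd size the extremal space is the one of \cite{FS} for the determinant. Over $\R$, a large ansatz space and definiteness exclude each other: a definite pencil lies in no space of dimension above $N$, and with a real eigenvalue and negative index $w$ the largest dimension has order $(w+1)N$.

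We conjecture that the lower bound in (\ref{bounds}) is the exact value of $d(\cL)$ for all $w<N/2$. We have proved this only for the smallest and the largest $w$. The exact maximum for real polynomials without real eigenvalues is not determined here in general. Multiple eigenvalues and Hermitian pencils are not treated, and the remark after Corollary \ref{cor_def} shows that their answers must be different.

\end{document}
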